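# Broadcast Codes Are Near-Optimal for Pliable Index Coding with Exchangeable Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A broadcast code for a PICOD($t$) problem selects some messages and delivers each of them to every receiver that lacks it. This paper compares the best broadcast-code rate $R_b$ with the optimal rate $R^*$ over all linear and nonlinear codes, for every PICOD($t$) problem. The comparison depends on the *exchange number* $q$, which measures how many changes are needed to move one side-information set toward another. If $q\le2$, that is, if the side-information sets form a delta-matroid, then $R_b\le 2R^*-t$, and this is sharp for every $t$. For every $q$, we have $R_b-t\le 11q^2t\,(R^*-t)$. The factor $t$ is unavoidable when $q\ge3$, and $R_b/R^*$ is unbounded already at $q=3$. The paper also determines the optimal rate of $g$-group complete-$S$ problems with $m$ groups to within $m-1$, for every $S$, $g$ and $t$.

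## I. Introduction

In index coding [1], [2], a server uses a noiseless broadcast channel to serve receivers that already hold some of its messages. In pliable index coding, or PICOD($t$) [3], a receiver is content with any $t$ messages that it does not hold. This freedom shortens codes. It also complicates converse proofs, which must cover every assignment of messages to receivers.

General code constructions use random selection [3], greedy algorithms [4] and conflict-free colorings [5]. Their guarantees are expressed through quantities such as the number of receivers, and do not compare the code with the optimum for the given problem. General lower bounds use absent receivers [6] or nested request sets [7], and are known to be tight for particular configurations.

Exact rates are also known for highly symmetric problems. Liu and Tuninetti [8] studied complete-$S$ problems, in which every set whose size lies in $S$ is the side information of a receiver. When $S$ is an interval, they proved that uncoded transmission or a single MDS code is optimal. Eghbal, Vellambi, Ong and Sadeghi [9] introduced $g$-group complete-$S$ problems, in which side information consists of whole groups of $g$ messages. For $S=\{s\}$ and $m$ groups, they found the optimal rate when $t>(g-1)(m-s)$. For smaller $t$, they proved their scheme optimal among *broadcast codes*, in which a message conveyed to one receiver is conveyed to all that lack it.

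This raises a question that makes sense for every PICOD problem: how much is lost by using only broadcast codes? Their optimal rate $R_b$ is a purely combinatorial quantity, so an answer gives a converse for arbitrary codes together with a matching construction.

In this work, we answer the question in terms of the exchange number $q$ of the side-information family. No symmetry is assumed. Since every code has rate at least $t$, we compare the *overheads* $R_b-t$ and $R^*-t$.

- **For $q\le2$, broadcast codes at most double the overhead.** This covers side-information sets that are the bases of any matroid. It also covers sets defined by lower and upper quotas on a hierarchy of message classes. The factor two is best possible for $q\le2$.
- **For every $q$, they multiply the overhead by at most $11q^2t$.** In particular, they are within a factor $11q^2$ of optimal for every PICOD(1) problem.
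- **For $q\ge3$ and $t\ge3$, the factor can be as large as $1+(q-2)\lfloor t/2\rfloor$.** Thus it is $\Theta(t)$ in the worst case for each fixed $q\ge3$. A guarantee independent of $t$ holds exactly when $q\le2$.

We then return to group complete-$S$ problems, which [9] defines for every $S$ and analyzes for singletons. We determine their rate to within $m-1$ for every $S$, and exactly under an arithmetic condition on $t$. There, multi-stage codes can beat broadcast codes by an unbounded factor.

Section II formulates the problem, Section III collects the tools, and Section IV presents the results. The three longer proofs are in the Appendix.

## II. Problem Formulation

A PICOD($t$) problem has the following components.

- A server holds independent messages $X_e$, $e\in E$, each uniform on $\mathbb F^L$ for a finite field $\mathbb F$.
- Each receiver is identified with its *request set* $K\subseteq E$, which indexes the messages it does not hold. The request sets form a nonempty family $\mathcal K$, and each has at least $t\ge1$ elements.

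A code maps the messages to a codeword $\Xi\in\mathbb F^\ell$ and has rate $\ell/L$. For each $K\in\mathcal K$, it fixes $t$ indices in $K$ whose messages can be computed from $\Xi$ and $X_{E\setminus K}$. The optimal rate $R^*$ is the infimum over all fields, message lengths and codes.

Following [9], a code is a *broadcast code* if each message assigned to some receiver is decoded by every receiver that lacks it. We write $R_b$ for the optimal rate of these codes.

Let $\triangle$ denote symmetric difference. The **exchange number** of $\mathcal K$ is the least $q\ge1$ with the following property. For all $K,K'\in\mathcal K$ and $x\in K\triangle K'$, there is $K''\in\mathcal K$ such that
$$x\in K\triangle K''\subseteq K\triangle K',\qquad |K\triangle K''|\le q.$$
We call the passage from $K$ to $K''$ an *exchange toward $K'$ at $x$*. It keeps every element of $K\cap K'$ and adds only elements of $K'$.

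Every problem has an exchange number, and it is the same for request sets and for side-information sets. The condition $q\le2$ is the symmetric exchange axiom that defines delta-matroids [10]. It holds for the bases of a matroid and for generalized matroids [11]. The latter include the families given by lower and upper bounds on $|K\cap A|$, where $A$ ranges over classes that are pairwise nested or disjoint.

For example, a complete-$S$ problem has $q\le2$ if successive elements of $S$ differ by at most two.

The *$g$-group complete-$S$* problem has $m$ disjoint groups of $g$ messages. For each $s\in S$, every union of $s$ groups is the side information of a receiver.

## III. Required Notions and Tools

We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$. Fix a code of rate $R$, and measure entropy in units of one message. Define
$$f(A)=H(\Xi\mid X_{E\setminus A}),\qquad f(B\mid A)=f(A\cup B)-f(A),$$
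$$D(A)=\{x\in A: f(x\mid A-x)=1\}.$$
The function $f$ underlies the usual polymatroid bounds for index coding [12]. The set $D(A)$ indexes the messages decodable by someone who lacks exactly $A$.

Borrowing a term from erasure decoding [13], we call $A$ a *stopping set* if $D(A)=\emptyset$.

**Lemma 1.** The following properties hold.

- **P1.** The function $f$ is nondecreasing and submodular, with $f(\emptyset)=0$, $f(x\mid A)\le1$ and $f(E)\le R$.
- **P2.** If $x\in D(A)$ and $x\in B\subseteq A$, then $x\in D(B)$.
- **P3.** A union of stopping sets is a stopping set, and $A\setminus D(A)$ is the largest stopping subset of $A$.
- **P4.** Every $K\in\mathcal K$ has $|D(K)|\ge t$.

*Proof.* For $x\notin A$, independence of the messages gives
$$f(x\mid A)=1-H(X_x\mid \Xi,X_{E\setminus(A+x)}).$$
This lies in $[0,1]$ and is nonincreasing in $A$. Together with $H(\Xi)\le R$, this gives P1, P2 and P4.

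By P2, unions of stopping sets are stopping sets, and stopping subsets of $A$ avoid $D(A)$. Let $A'=A\setminus D(A)$ and $e\in A'$. Repeated use of P2 gives $f(A)=f(A')+|D(A)|$ and $f(A-e)=f(A'-e)+|D(A)|$. Hence $f(e\mid A'-e)=f(e\mid A-e)<1$, proving P3. ∎

For a stopping set $C$, define
$$\operatorname{cl}(C)=\{e\in E: C+e\text{ is a stopping set}\}.$$
By P3, every set between $C$ and $\operatorname{cl}(C)$ is a stopping set, and $\operatorname{cl}(C)$ grows with $C$.

For $B$ disjoint from $C$, put $f_C(B)=f(B\mid C)$. Let $\iota_C(B)$ be the largest size of a set $I\subseteq B$ with $f_C(I)=|I|$. This plays the role of the maximum acyclic induced subgraph of [2]. Subsets of such a set $I$ have the same property, by P1. Lemma 1 therefore gives:

- **P5.** We have $\iota_C(B)\le f_C(B)$, and $f_C(\{e\})=1$ for $e\notin\operatorname{cl}(C)$.
- **P6.** We have $D(C\cup B)\subseteq B$. If $x\in D(C\cup B)$, then $\iota_C(B)=\iota_C(B-x)+1$.

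The next lemma is standard delta-matroid theory, and we include its proof. Given $U\subseteq E$, let $p=\min_{K\in\mathcal K}|K\cap U|$. Call $K\in\mathcal K$ *tight* if $|K\cap U|=p$, and call $K\cap U$ a *base* if $K$ is tight.

**Lemma 2.** Suppose $q\le2$. The bases are those of a matroid $M_U$ on $U$, and every request set contains a base. If $K$ is tight and $Y$ is any base, then $Y\cup(K\setminus U)\in\mathcal K$.

*Proof.* Let $K$ be tight, $K'\in\mathcal K$ and $x\in(K\cap U)\setminus K'$. An exchange toward $K'$ at $x$ must leave at least $p$ elements in $U$. It therefore produces $K-x+y$ with $y\in(K'\cap U)\setminus K$. This proves the base exchange axiom. Repeating the step gives a tight set whose base lies in $K'$ and whose part outside $U$ is still $K\setminus U$. The other two statements follow. ∎

## IV. New Results

We begin with achievability. It combines the MDS construction of [1] with an observation made in [9] for group complete problems.

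**Theorem 1.** For every PICOD($t$) problem,
$$t\le R^*\le R_b=\min_U\ \max_{K\in\mathcal K}|K\cap U|,$$
where $U$ ranges over the sets with $|K\cap U|\ge t$ for all $K\in\mathcal K$.

*Proof.* Given $U$, let $n=\max_K|K\cap U|$. Over a large field, send $n$ linear combinations of $X_U$ whose coefficient matrix has any $n$ columns independent. Each receiver solves for all its missing messages in $U$.

Conversely, let $U$ index the messages that a broadcast code assigns to receivers. Then $K\cap U\subseteq D(K)$, so P2 gives $R\ge f(K\cap U)=|K\cap U|$. The bound $R^*\ge t$ follows in the same way from P4. ∎

For $t=1$, this formula is the minimum membership set cover problem [14] in dual form. We do not claim that it can be evaluated efficiently.

The converses need two ancillary results. The first finds a small stopping set whose closure contains a given one.

**Lemma 3.** Let $C$ and $C\cup Q$ be stopping sets, where $Q$ is nonempty and disjoint from $\operatorname{cl}(C)$. Suppose that either

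1. $2\iota_C(Q)\ge|Q|$, or
2. $2\iota_C(Q-x)\ge|Q|-1$ for every $x\in Q$.

Then there is a nonempty $Q'\subseteq Q$ such that $C\cup Q'$ is a stopping set, $Q\subseteq\operatorname{cl}(C\cup Q')$, and $|Q'|\le2f_C(Q')$.

*Proof.* If $|Q|\le2f_C(Q)$, take $Q'=Q$. Otherwise condition 2 holds, $|Q|=2n+1$ is odd, and $f_C(Q)<n+\frac12$. By P5, $n\ge1$. Choose $I\subseteq Q$ with $|I|=f_C(I)=n$.

If $C\cup(Q-e)$ is a stopping set for some $e\in Q\setminus I$, take $Q'=Q-e$. Suppose there is no such $e$. Then each of the $n+1$ elements $e\in Q\setminus I$ has some $x(e)\in D(C\cup(Q-e))$. We must have $x(e)\in I$, since otherwise $f_C(I+x(e))=n+1$.

Hence two elements $e\ne e'$ share the same $x\in I$. Submodularity gives
$$
\begin{aligned}
f_C(Q-x)&\le f_C(Q-x-e)+f_C(Q-x-e')-f_C(I-x)\\
&\le2\big(f_C(Q)-1\big)-(n-1)<n.
\end{aligned}
$$
This contradicts $\iota_C(Q-x)\ge n$. ∎

For $\lambda\ge1$, call a set $Y$ *$\lambda$-sparse* if $|T|\le\lambda f(T)$ for all $T\subseteq Y$. This is the condition in Edmonds' matroid partition theorem [15], with $f$ in place of a rank function. The second lemma shows that elements which cannot be added to a sparse set carry little further information.

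**Lemma 4.** Let $Y$ be $\lambda$-sparse and $Y'\subseteq Y$. Let $N$ be nonempty and disjoint from $Y$, and suppose that $Y+e$ is not $\lambda$-sparse for any $e\in N$. Then
$$\lambda f(N\mid Y')<|N|+|Y\setminus Y'|.$$

*Proof.* The function $h(A)=\lambda f(A)-|A\cap Y|$ is submodular and nonnegative, hence subadditive. Each $e\in N$ lies in a set $T_e\subseteq Y+e$ with $|T_e|>\lambda f(T_e)$, so $h(T_e)<1$. Thus $A=\bigcup_eT_e$ satisfies $h(A)<|N|$. It follows that
$$\lambda f(N\mid Y')\le\lambda f(A)-\lambda f(A\cap Y')<|N|+|A\cap Y|-|A\cap Y'|.$$
The right side is at most $|N|+|Y\setminus Y'|$. ∎

We can now state the converses.

**Theorem 2.** If a PICOD($t$) problem has exchange number at most two, then
$$\frac{R_b+t}{2}\le R^*\le R_b.$$

*Proof.* Starting from an arbitrary code, we choose a smallest set $U$ for which some tight receiver decodes nothing outside $U$, as certified by a small stopping set. If another receiver lacked more than $2R-t$ messages in $U$, exchanges and Lemma 3 would improve this choice. The complete proof is in the Appendix. ∎

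For instance, suppose that the request sets are the bases of a matroid with rank function $r$. Theorem 2 then determines the optimal overhead to within a factor of two, with
$$R_b=\min\{r(U): r(E)-r(E\setminus U)\ge t\}.$$

**Theorem 3.** Every PICOD($t$) problem with exchange number at most $q$ satisfies
$$R_b-t\le11q^2t\,(R^*-t).$$

*Proof.* We select a sparse subset of a request set by maximizing a potential. We then let $U$ consist of this subset and all elements that can be added to it without losing sparsity. Exchanges and Lemma 4 bound $|K\cap U|$ from both sides. The complete proof is in the Appendix. ∎

**Remark 1.** Both proofs use only P1–P4, so they also apply to codes with vanishing error probability. Pass to a subsequence with a fixed assignment of messages along which $f$ converges. Fano's inequality gives P4 for the limit.

The next result shows that Theorem 2 is sharp, and that Theorem 3 is sharp up to a factor $O(q)$ for $t\ge3$.

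**Theorem 4.** Let $\delta\ge1$ be an integer.

(a) For every $t\ge1$, some problem with exchange number two has $R^*=t+\delta$ and $R_b=t+2\delta$.

(b) For every $q\ge3$ and $t\ge3$, some problem with exchange number at most $q$ has $R^*\le t+\delta$ and
$$R_b=t+\delta\big(1+(q-2)\lfloor t/2\rfloor\big).$$

*Proof.* The constructions are in the Appendix. ∎

Taking $q=3$ and $\delta=t$ in (b) gives $R^*\le2t$ and $R_b\ge t^2/2$. Thus no constant-factor guarantee extends from $q=2$ to $q=3$.

**Remark 2.** Broadcast codes need not be exactly optimal even for matroids. Let $t=1$ and $E=\mathbb F_2^4\setminus\{0\}$. Let $\mathcal K$ consist of the spanning five-element sets with nonzero sum.

To check base exchange, take $K,K'\in\mathcal K$ and $x\in K\setminus K'$. If $K-x$ does not span, add an element of $K'$ outside its span. If it spans, only one choice of added element is forbidden. That choice cannot be the sole element of $K'\setminus K$, because $K'\in\mathcal K$.

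Each $K\in\mathcal K$ has a vector outside the span of its other four. The binary code $\sum_e eX_e$ therefore gives $R^*\le4$. On the other hand, for any $U$, either $U$ or its complement has at least eight elements and so contains a member of $\mathcal K$. Hence $R_b=5$.

Our last result treats group complete problems for arbitrary $S$. Its code extends the multi-stage scheme of [9] by letting the MDS lengths decrease, in the spirit of priority encoding [16]. Its converse is a weighted form of the layer counting in [8].

**Theorem 5.** Consider the $g$-group complete-$S$ problem with $m$ groups. Let $k_1<\dots<k_n$ be the numbers $m-s$ for $s\in S$, and let $t\le gk_1$. Put $k_0=0$, $\Delta_i=k_i-k_{i-1}$ and $\tau_i=t\bmod k_i$. Then
$$\sum_{i=1}^n\Big(\Delta_i\Big\lfloor\frac t{k_i}\Big\rfloor+\min\{\Delta_i,\tau_i\}\Big)\le R^*\le\sum_{i=1}^n\Delta_i\Big\lceil\frac t{k_i}\Big\rceil .$$
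The two bounds differ by at most $k_n-n\le m-1$. They coincide if, for each $i$, either $\tau_i=0$ or $\tau_i\ge\Delta_i$.

*Proof.* For achievability, use rounds $j=1,\dots,\lceil t/k_1\rceil$. In round $j$, take the $j$th message of every group and send $\max\{k_i: j\le\lceil t/k_i\rceil\}$ MDS combinations of them. A receiver lacking $k_i$ groups decodes $k_i$ messages in each of the first $\lceil t/k_i\rceil$ rounds. Summing the round lengths gives the upper bound.

For the converse, start with a request set $K_n$ of $k_n$ groups. Given $K_i$, choose $t$ elements of $D(K_i)$, and obtain $K_{i-1}$ by deleting the $\Delta_i$ groups that contain the most of them.

If every deleted group contains more than $\lfloor t/k_i\rfloor$ chosen elements, at least $\Delta_i\lfloor t/k_i\rfloor+\Delta_i$ are deleted. Otherwise every retained group contains at most $\lfloor t/k_i\rfloor$, and at least $\Delta_i\lfloor t/k_i\rfloor+\tau_i$ are deleted. By P2, $f(K_i)-f(K_{i-1})$ is at least the number deleted. Summing over $i$ proves the lower bound.

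The $i$th terms of the two bounds differ by at most $\Delta_i-1$, and they agree under the stated condition. ∎

For singleton $S$, Theorem 5 does not improve on the exact results of [9]. For other $S$, it shows a new effect. Take $m\ge g$, $t=g$ and $S=\{m-g,\dots,m-1\}$. Then
$$R^*=\sum_{i=1}^g\lceil g/i\rceil\le g(2+\ln g).$$
Each single group is a request set, so a broadcast code must convey every message. Hence $R_b=g^2$.

# Appendix

## Proof of Theorem 2

Fix a code of rate $R$. We find a set $U$ with $t\le|K\cap U|\le2R-t$ for all $K\in\mathcal K$. Theorem 1 then gives the result.

Call a triple $(U,K_0,C)$ *admissible* if

- $K_0\in\mathcal K$ minimizes $|K\cap U|$ over $K\in\mathcal K$;
- $C$ is a stopping set with $|C|\le2f(C)$; and
- $C\subseteq K_0\setminus U\subseteq\operatorname{cl}(C)$.

The triple with $U=E$, $C=\emptyset$ and a smallest request set is admissible. Choose an admissible triple with $|U|$ minimum and, subject to this, with $|C|$ maximum. Write
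$$p=|K_0\cap U|,\qquad A=K_0\setminus U,\qquad V=\operatorname{cl}(C),\qquad\iota=\iota_C.$$
Since $A$ is a stopping set, P3 and P4 give $p\ge t$. It remains to bound $|K\cap U|$ from above.

**Step 1: The matroid $M_U$ has no loops, $U\cap V=\emptyset$, and $\iota(Y)=p$ for every base $Y$.**

Suppose $e\in U$ lies in no base. Every request set contains a base, so $(U-e,K_0,C)$ is admissible. This is a contradiction.

Let $Y$ be a base. By Lemma 2, $Y\cup A\in\mathcal K$. Suppose $C\cup Z$ is a stopping set for some nonempty $Z\subseteq Y$, and take $Z$ minimal. The set $Y\cup A$ minimizes the intersection with $U\setminus Z$.

If $|Z|=1$, then $(U\setminus Z,Y\cup A,C)$ is admissible. If $|Z|\ge2$, pick $z\in Z$. Minimality and P3 give $D(C\cup(Z-z))=Z-z$, so $f_C(Z)\ge|Z|-1\ge|Z|/2$. Then $(U\setminus Z,Y\cup A,C\cup Z)$ is admissible. Both cases contradict the choice of $U$.

Thus $D(C\cup Y)=Y$, which gives $\iota(Y)=p$ and $Y\cap V=\emptyset$. Since every element of $U$ lies in a base, $U\cap V=\emptyset$.

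**Step 2: A reduction.**

Let $\mathcal K_C=\{K\in\mathcal K:C\subseteq K\}$. For $K\in\mathcal K_C$, put $B(K)=K\setminus V$. Let $J(K)$ be the intersection of all bases contained in $K$. This is the set of coloops of $M_U$ restricted to $K\cap U$.

Take $x\in B(K)\setminus J(K)$. Some base $Y\subseteq K$ avoids $x$, and $x\notin A$ because $A\subseteq V$. Exchange $K$ toward $Y\cup A$ at $x$. This keeps $C$ and $Y$, and adds only elements of $A$. The resulting set $K'$ therefore satisfies
$$K'\in\mathcal K_C,\qquad B(K')\subseteq B(K)-x,\qquad|B(K')|\ge|B(K)|-2.\tag{1}$$
If $K$ is tight, then $K'\cap U=K\cap U$.

**Step 3: If $K\in\mathcal K_C$ is tight and $T=B(K)\setminus U$ is nonempty, then $2\iota(T)\ge|T|+1$.**

Take a counterexample with $|T|$ minimum. Then $|T|\ge2\iota(T)\ge2$ by P5.

For $x\in T$, apply (1), and let $T'=B(K')\setminus U$. If $T'\ne\emptyset$, minimality gives $2\iota(T')\ge|T'|+1\ge|T|-1$. If $T'=\emptyset$, then $|T|=2$ and $\iota(T-x)=1$. In both cases,
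$$2\iota(T-x)\ge|T|-1>2\iota(T)-2.$$
By P6, $C\cup T$ is a stopping set. Lemma 3, with condition 2, gives a nonempty $Q'\subseteq T$ for which $(U,K,C\cup Q')$ is admissible. This contradicts the maximality of $|C|$.

**Step 4: Every $K\in\mathcal K_C$ satisfies $2\iota(B(K))\ge|B(K)|+p$.**

Take a counterexample with $B=B(K)$ of minimum size, and put $J=J(K)$. If $B=J$, then $B$ is a base and Step 1 gives the inequality. Hence $B\ne J$.

For each $x\in B\setminus J$, (1) and minimality give
$$2\iota(B-x)\ge|B|+p-2>2\iota(B)-2.\tag{2}$$
By P6, the set $F=D(C\cup B)$ is contained in $J$. Put $Q=B\setminus F$ and $\rho=p-|F|$. Then $Q\neq\emptyset$ and $\rho\ge0$, and $C\cup Q$ is a stopping set by P3.

Repeated use of P2 and P6 gives $\iota(B-x)=\iota(Q-x)+|F|$. So (2) implies
$$2\iota(Q-x)\ge|Q|+\rho-2\qquad\text{for all }x\in Q\setminus J.\tag{3}$$
We check that Lemma 3 applies to $Q$.

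- If $\rho\ge2$, then (3) gives condition 1.
- If $\rho=1$ and $Q\cap J=\emptyset$, then (3) gives condition 2.
- Otherwise $\rho\le1$ and $|J|=p$, so $J$ is the only base contained in $K$. Since $M_U$ has no loops, $K\cap U=J$ and $K$ is tight. For $T=B\setminus J$, Step 3 gives $|Q|\le|T|+1\le2\iota(T)\le2\iota(Q)$. This is condition 1.

Let $Q'$ be the set given by Lemma 3. We claim that $(U\setminus Q,K,C\cup Q')$ is admissible.

The set $K\cap U$ spans $M_U$, and the elements of $F$ are coloops of its restriction. Hence $Q\cap U$ has rank $p-|F|$. Every base, and so every request set, has at least $|F|$ elements in $U\setminus Q$. Since $K\cap(U\setminus Q)=F$, the set $K$ attains the minimum. Moreover,
$$|C\cup Q'|\le2f(C)+2f_C(Q')=2f(C\cup Q'),$$
and
$$C\cup Q'\subseteq K\setminus(U\setminus Q)=(K\cap V)\cup Q\subseteq\operatorname{cl}(C\cup Q').$$
This proves the claim. The new triple has either a smaller $U$, or the same $U$ and a larger $C$. This contradiction proves Step 4.

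**Step 5: Conclusion.**

Let $K\in\mathcal K$ be arbitrary. Exchange it toward $K_0$ at each missing element of $C$ in turn. There are at most $|C|$ exchanges, and each removes at most one element. We reach $K'\in\mathcal K_C$ with $|K\cap U|\le|C|+|K'\cap U|$. By Steps 1 and 4,
$$|K\cap U|\le|C|+|B(K')|\le2f(C)+2f_C(B(K'))-p\le2R-t.\qquad∎$$

## Proof of Theorem 3

Fix a code of rate $R=t+\delta$. We show that $R_b-t\le11q^2t\delta$.

First suppose $\delta<1$, and let $U=\{e:f(\{e\})=1\}$. Every $K\in\mathcal K$ has $D(K)\subseteq U$, so $|K\cap U|\ge t$. If $|K\cap U|>t$, take $t$ elements of $D(K)$ and one further element of $K\cap U$. By P2, this set has $f$-value $t+1>R$, which is impossible. Thus $R_b=t$.

Now suppose $\delta\ge1$. Put $\lambda=6qt$ and $\mu=2q$, and write "sparse" for "$\lambda$-sparse". Consider all pairs $(K,Y)$ in which $K\in\mathcal K$ and $Y$ is a maximal sparse subset of $K$. Choose such a pair $(K_0,Y_0)$ maximizing
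$$\Psi(Y)=|Y|-\mu f(Y).$$
Define
$$W=\{e\notin Y_0:Y_0+e\text{ is not sparse}\},\qquad U=E\setminus W.$$
Then $K_0\cap U=Y_0$.

By P2, adding an element of $D(K_0)$ to a sparse subset of $K_0$ preserves sparsity. Hence $D(K_0)\subseteq Y_0$. Deleting $t$ of these elements from $Y_0$ leaves a sparse set of $f$-value at most $\delta$. Therefore
$$f(Y_0)\ge t,\qquad|Y_0|\le t+\lambda\delta.\tag{4}$$

**Step 1: Every $K\in\mathcal K$ has $|K\cap U|\ge t$.**

Suppose $|K\cap U|\le t-1$, and put $\sigma=3t-2$. We construct request sets $K_1,\dots,K_\sigma$ by successive exchanges from $K_0$ toward $K$. Write $Y_i=Y_0\cap K_i$. These sets decrease, and $|Y_0\setminus Y_i|\le qi$.

Suppose $K_i$ has been constructed and $i<\sigma$. For $e\in K_i\cap W$, Lemma 4 gives
$$\lambda f(e\mid Y_i)<1+qi\le\lambda.$$
Thus $D(K_i)\subseteq U$. By P4, there is some $x_i\in D(K_i)\setminus K$. Since $K_i\subseteq K_0\cup K$, we have $x_i\in K_0\cap U=Y_0$. Obtain $K_{i+1}$ by exchanging toward $K$ at $x_i$. By P2,
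$$f(Y_{i+1})\le f(Y_i-x_i)=f(Y_i)-1.$$

Extend $Y_\sigma$ to a maximal sparse subset $Y=Y_\sigma\cup N\cup P$ of $K_\sigma$, where $N\subseteq W$ and $P\subseteq U\setminus Y_0$. The set $P$ avoids $K_0$, so $P\subseteq K\cap U$ and $|P|\le t-1$. Lemma 4 gives
$$f(Y)\le f(Y_0)-\sigma+(t-1)+\frac{|N|+q\sigma}{\lambda}.$$
Also, $|Y|\ge|Y_0|-q\sigma+|N|$. Since $\mu/\lambda\le1/3$,
$$\Psi(Y)-\Psi(Y_0)\ge-q\sigma+2q\sigma-2q(t-1)-\frac{q\sigma}{3}=\frac{2q}{3}>0.$$
This contradicts the choice of $(K_0,Y_0)$.

**Step 2: An upper bound on $|K\cap U|$.**

Let $K\in\mathcal K$. Exchange it toward $K_0$ at the missing elements of $Y_0$. This removes at most $(q-1)|Y_0|$ elements and gives a request set $K^1\supseteq Y_0$.

Given $K^i\supseteq Y_0$, extend $Y_0$ to a maximal sparse subset $Y_0\cup N_i$ of $K^i$, with $N_i$ disjoint from $Y_0$. Then $N_i\subseteq U\setminus Y_0$, so $N_i$ avoids $K_0$.

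If $N_i=\emptyset$, stop. In that case $K^i\cap U=Y_0$. Otherwise, remove all of $N_i$ by at most $|N_i|$ exchanges toward $K_0$. Call the result $K^{i+1}$. It still contains $Y_0$.

Maximality of $\Psi(Y_0)$ gives
$$|N_i|\le\mu f(N_i\mid Y_0).\tag{5}$$
In particular, $|N_1|\le\mu\delta$ by (4).

The exchanges add only elements of $K_0$, so $N_{i+1}\subseteq K^i\setminus(Y_0\cup N_i)$. No element of $N_{i+1}$ can therefore be added to the sparse set $Y_0\cup N_i$. By (5) and Lemma 4,
$$3|N_{i+1}|\le\lambda f(N_{i+1}\mid Y_0)\le|N_{i+1}|+|N_i|.$$
Hence $|N_{i+1}|\le|N_i|/2$. The process stops after at most $2\mu\delta$ further exchanges, each removing at most $q$ elements. It follows that
$$|K\cap U|\le q|Y_0|+2q\mu\delta\le qt+6q^2t\delta+4q^2\delta\le t+11q^2t\delta,$$
where the last step uses $\delta\ge1$. Theorem 1 completes the proof. ∎

## Proof of Theorem 4

**(a)** Take disjoint sets $T$ and $O$ of sizes $t-1$ and $2\delta+2$. A request set consists of $T$ and any subset of $O$ of odd size. The exchange number is two.

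Every element lies in a request set of size exactly $t$, so the only feasible set in Theorem 1 is $U=E$. Hence $R_b=t+2\delta$.

Now send $X_T$ uncoded, split $O$ into $\delta+1$ pairs, and send the sum of each pair. A set of odd size meets some pair exactly once, so this code is valid. It has rate $t+\delta$, which is optimal by Theorem 2.

**(b)** Put $a=q-2$ and $h=\lfloor t/2\rfloor$. Partition $E$ into the following blocks:

- a block $P_0$ of size $t$;
- blocks $P_1,\dots,P_\delta$ of size $t-1$;
- blocks $Q_1,\dots,Q_\delta$ of size $1+ah$.

For $K\subseteq E$, write
$$u_i=|K\cap P_i|,\qquad y_j=|K\cap Q_j|,\qquad d_j=\sum_{i\ne j}u_i.$$
The set $K$ is a request set if
$$y_j\le1+ad_j\qquad(1\le j\le\delta)\tag{6}$$
and one of the following holds:

- $K$ is *ordinary*: $\sum_iu_i=t$.
- $K$ is *exceptional of type $j\geq1$*: $u_j=t-1$, $d_j=0$ and $y_j=1$.

Note that constraint $j$ in (6) is automatic when $d_j\ge h$.

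*Rates.* Send $t$ MDS combinations of the messages in $\bigcup_iP_i$, and send the sum of the messages in each $Q_j$. This satisfies both kinds of receiver, so $R^*\le t+\delta$.

The sets $P_0$ and $P_j+y$, for $y\in Q_j$, are request sets of size $t$. They force $U=E$ in Theorem 1. A largest request set is $P_0\cup\bigcup_jQ_j$, so $R_b=t+\delta(1+ah)$.

*Exchange number.* Let $K,K'\in\mathcal K$ and $x\in K\triangle K'$. Use primes for the counts of $K'$. If the block of $x$ meets both $K\setminus K'$ and $K'\setminus K$, swap $x$ with an element of the opposite kind in that block.

Otherwise, it suffices to change the count of that block toward its value in $K'$. We must reach a feasible count vector lying coordinatewise between the two given ones, with total change at most $a+2$. Any such change can be realized inside $K\triangle K'$ and made to include $x$.

Suppose first that $K$ is ordinary. If $u_i>u_i'$ and $u_j<u_j'$, define a *shift from $i$ to $j$* as follows. Lower $u_i$ by one and raise $u_j$ by one. If $j\ge1$, also lower $y_j$ as far as (6) requires, which is by at most $a$. The new $d_j$ is at least $t-u_j'\ge d_j'$, so $y_j$ is never lowered past $y_j'$. A shift costs at most $a+2$. There are four cases.

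1. *Raise $u_j$.* Since $\sum_iu_i\ge\sum_iu_i'$, a shift to $j$ is available.
2. *Lower $u_i$.* Use a shift if one is available. Otherwise $K'$ is exceptional of some type $j\ne i$, and $u$ exceeds $u'$ only by one unit in coordinate $i$. Then $d_j=1$ and $y_j\le1+a$. Lower $u_i$ and set $y_j=1$, at cost at most $1+a$. The other constraints are automatic because $t-1\ge h$.
3. *Lower $y_j$.* Lower it by one.
4. *Raise $y_j$.* Raise it by one if (6) permits. Otherwise $1+ad_j=y_j<y_j'$, so $d_j<\min\{h,d_j'\}$. Hence $u_j>u_j'$, and $u_i<u_i'$ for some $i\ne j$. Lower $u_j$, raise $u_i$ and raise $y_j$, each by one. If $i\ge1$, the new $d_i$ is at least $t-d_j-1\ge h$, so (6) holds. The cost is three.

Now suppose that $K$ is exceptional of type $j$. As long as $u_j\ge t-2$, all constraints other than the $j$th are automatic, since $t-2\ge h$. A count $y_i$ with $i\ne j$ can therefore be changed by one directly.

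If any other count must change, then $K'$ is not exceptional of type $j$, and so $d_j'\ge1$. There are two cases.

1. *Raise $u_i$ with $i\ne j$, or change $y_j$.* Raise a count $u_i<u_i'$ with $i\ne j$, choosing the prescribed one if applicable. The vector becomes ordinary with $d_j=1$, and $y_j$ may then be changed by one in either direction. The cost is at most two.
2. *Lower $u_j$.* Here $u_j'\le t-2$, so $d_j'\ge2$. Lower $u_j$ by one, and raise the other counts $u_i$ toward $u'$ by a total of two. The result is ordinary, and the cost is three.

Every case costs at most $a+2=q$. ∎

## References

[1] Y. Birk and T. Kol, "Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

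[3] S. Brahma and C. Fragouli, "Pliable index coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 11, 2015.

[4] L. Song and C. Fragouli, "A polynomial-time algorithm for pliable index coding," arXiv:1610.06845.

[5] P. Krishnan, R. Mathew, and S. Kalyanasundaram, "Pliable index coding via conflict-free colorings of hypergraphs," arXiv:2102.02182.

[6] L. Ong, B. N. Vellambi, P. Sadeghi, and J. Kliewer, "Performance bounds on pliable index coding using absent receivers," arXiv:2512.06312.

[7] Tulasi Sowjanya B., V. Subramanian, and P. Krishnan, "Bounding the optimal length of pliable index coding via a hypergraph-based approach," arXiv:2208.10389.

[8] T. Liu and D. Tuninetti, "Tight information theoretic converse results for some pliable index coding problems," arXiv:1810.02451.

[9] S. Eghbal, B. N. Vellambi, L. Ong, and P. Sadeghi, "Group complete-$\{s\}$ pliable index coding," arXiv:2405.07151.

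[10] A. Bouchet, "Greedy algorithm and symmetric matroids," *Math. Programming*, vol. 38, 1987.

[11] É. Tardos, "Generalized matroids and supermodular colourings," in *Matroid Theory*, North-Holland, 1985.

[12] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, 2013.

[13] C. Di, D. Proietti, İ. E. Telatar, T. J. Richardson, and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[14] F. Kuhn, P. von Rickenbach, R. Wattenhofer, E. Welzl, and A. Zollinger, "Interference in cellular networks: The minimum membership set cover problem," in *Proc. COCOON*, 2005.

[15] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

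[16] A. Albanese, J. Blömer, J. Edmonds, M. Luby, and M. Sudan, "Priority encoding transmission," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.
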